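\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\KK}{\mathbb{K}}

\begin{document}
\title{\LARGE\bf A Square-Root Barrier for Linear Coding on Age of Information under Independent Erasures, and How Packet Splitting Removes It}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}
Age of Information (AoI) is studied in $n$-user broadcast erasure networks with feedback. Suppose that the users have equal weights and receive independently with probability $p$. We prove that a linear code that splits each update into $F$ pieces reduces the age by a factor of at most $O(F\sqrt{n\ln(n/p)})$ relative to uncoded scheduling. This holds for every finite field, every packet length and every use of the feedback. Conversely, for every $\delta>0$, arbitrary weights and arbitrarily dependent erasures with a common reception probability, an XOR policy with polynomially many pieces is within a factor $O_\delta(n^\delta)$ of the best age of any code. In particular, for equal weights and independent erasures with $p=1/n$, linear codes on whole packets achieve capacity but are a factor $n^{1/2-o(1)}$ or more from the optimal age. On this channel, polynomial splitting is both necessary and sufficient for linear codes to come within $n^\delta$ of the optimum when $\delta<1/2$.

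\begin{IEEEkeywords}
Age of Information, Network Coding, Feedback, Subpacketization, Broadcast Packet Erasure Channels
\end{IEEEkeywords}

\section{Introduction}

A monitor that tracks a remote process needs its most recent update to be fresh. Age of Information (AoI) quantifies this as the time elapsed since that update was generated \cite{KYG}. When one transmitter serves many monitors over unreliable links, the standard approach is to schedule one user per slot \cite{Kadota}. With $n$ equally weighted users, each receiving with probability $p$, the resulting age is of order $n/p$.

For throughput, coding does far better than scheduling. On a broadcast packet erasure channel (BPEC) with feedback, the encoder knows which packets were overheard and can combine them. This achieves capacity for two users \cite{GT}, and for any number of users on symmetric channels \cite{Wang,GGT}. With independent erasures, the capacity per user is
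\begin{equation}\label{eq:cap}
\Big(\sum_{j=1}^n\frac{1}{1-(1-p)^j}\Big)^{-1}.
\end{equation}
At $p=1/n$ this is $\Theta(n/\ln n)$ times the uncoded rate. The codes that attain it send linear combinations of whole packets, drawn from long queues.

Chen and Saeedi Bidokhti \cite{CS} asked whether such gains survive when the objective is age, given that coding opportunities require waiting. For two users they derived a lower bound from the capacity region and showed that scheduling three coding actions can beat scheduling users. The gains were small, and they expected larger ones with many users. A multi-user framework, with simulations that support this expectation, appeared in \cite{CLWS}. A related two-user model with multi-symbol updates was studied in \cite{FY}. Lower bounds based on throughput cannot say how much of the capacity gain is lost to waiting, because they do not see the waiting.

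In this work, we show that for linear codes the loss can be polynomial in $n$, and that it is governed by the number $F$ of pieces into which an update is split. The schemes of \cite{GT,Wang,GGT,CS} all have $F=1$. We make three contributions.
\begin{itemize}
\item For equal weights and independent erasures with reception probability $p$, every linear policy has age $\Omega\big(\sqrt n/(Fp\sqrt{\ln(n/p)})\big)$. If $F=1$ and each update is decoded from at most $k$ packets, the age is $\Omega\big(n/(k^2p\ln(n/p))\big)$. Both bounds extend to a class of negatively dependent channels (Theorem~\ref{thm:lower}).
\item For every BPEC, all weights and every $\delta>0$, an XOR policy with $F\le n^{C_\delta}$ is within a factor $O_\delta(n^\delta\ln(2p_{\max}/p_{\min}))$ of the optimum over all codes. Here $p_{\max}$ and $p_{\min}$ are the extreme reception probabilities (Theorem~\ref{thm:split}).
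\item For independent erasures with reception probability $p$, a whole-packet policy with $k=O(\ln\ln n)$ has age $O(n+n/(p\ln n))$ (Theorem~\ref{thm:merge}). For this $k$ and $1/n\le p\le1/\ln n$, it matches the second bound above up to a factor $O((\ln\ln n)^2)$.
\end{itemize}
Thus, at $p=1/n$, whole-packet linear coding improves throughput by a factor $\Theta(n/\ln n)$ but age by only $O(\sqrt{n\ln n})$. Polynomial splitting improves age by $n^{1-\delta}$.

The closest converse results concern linear index coding with random side information \cite{HL,GRW,ABGMM}. They count short descriptions of low-rank matrices, and they assume that the side information consists of independently chosen uncoded messages. In our problem every packet is coded and may depend on all earlier receptions. We handle this by a hybrid argument with a fictitious receiver, together with a sequential form of the zero-pattern bound of R\'onyai, Babai and Ganapathy \cite{RBG}.

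Our splitting policy repeatedly applies coded caching \cite{MN}, in the form of a placement delivery array \cite{YCTC} built from a Nisan--Wigderson design \cite{NW}. Polynomial subpacketization in coded caching was first obtained in \cite{STD} from the graphs of \cite{AMS}, for cache fractions of at least $n^{-\eta}$ with $\eta$ small. We need much smaller cache fractions. Turning overheard transmissions into messages for larger groups is the principle of \cite{Wang,GGT,MT}. It was combined with previously filled caches, for throughput, in \cite{GKY,ZE}.

Section~\ref{sec:model} describes the model and Section~\ref{sec:lower} proves the lower bounds. Sections~\ref{sec:split} and~\ref{sec:whole} present the policies with and without splitting. Section~\ref{sec:disc} compares the results.

\section{System Model}\label{sec:model}

There are $n\ge2$ users, and time is slotted. At the start of slot $t$, an update $W_i(t)$ is generated for each $i\in[n]=\{1,\dots,n\}$. The encoder broadcasts one packet $X(t)$. Updates and packets take values in the same finite alphabet.

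The set of users that receive $X(t)$ is $Z(t)$, and $Z_i(t)=1_{\{i\in Z(t)\}}$. The sets $Z(t)$ are iid over time, with arbitrary dependence across users. Write
\[
p_i=\Pr(i\in Z)>0,\qquad f(S)=\Pr(Z\cap S\ne\varnothing).
\]
A policy chooses $X(t)$ as a function of the updates generated so far, the feedback $Z(1),\dots,Z(t-1)$, and a random seed. Control information is free: the users also know the feedback and the seed.

A user has \emph{recovered} an update if, for the realized feedback and seed, its received packets determine that update for all values of the updates. The age of user $i$ is $h_i(t)=t-s$, where $W_i(s)$ is the latest update it recovered before slot $t$, and $s=0$ if there is none. For weights $\alpha_i>0$ that sum to one, the expected weighted sum AoI of a policy is
\[
J=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\sum_{i=1}^n\alpha_i\E[h_i(t)].
\]
This is the objective of \cite{CS} up to normalization. Let $J^*$ be its infimum over all alphabets and all policies, linear or not.

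\begin{definition}
A policy is \emph{linear with $F$ pieces} if the following holds for some finite field $\FF$. Each update and each packet consists of $F$ pieces, which are vectors over $\FF$ of a common length. Each piece of $X(t)$ is an $\FF$-linear combination of pieces of updates, with coefficients determined by the seed and the past feedback.
\end{definition}

Under such a policy, an update is recovered exactly when the unit vectors of its pieces lie in the span of the received coefficient vectors. Let $J_F$ be the infimum of $J$ over linear policies with at most $F$ pieces. We call $F=1$ \emph{whole-packet} coding. Let $J^{\rm loc}_k$ be the infimum over whole-packet linear policies when an update counts as recovered only if it is a combination of at most $k$ received packets.

\begin{definition}
A channel is \emph{$p$-dispersed}, where $0<p\le1$, if $\Pr(S\subseteq Z)\le p^{|S|}$ for every $S\subseteq[n]$.
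\end{definition}

Independent erasures with $p_i\le p$ are $p$-dispersed. For two users with erasure probability $\epsilon=1-p$, the condition reads $\epsilon_{12}\le\epsilon^2$, where $\epsilon_{12}$ is the probability of a joint erasure.

\section{Lower Bounds}\label{sec:lower}

\subsection{A Bound for All Codes}

Let $\mathcal P$ be the set of $R\in[0,1]^n$ with $\sum_{i\in S}R_i\le f(S)$ for all $S\subseteq[n]$, and put
\[
J_0=\min_{R\in\mathcal P}\sum_{i=1}^n\frac{\alpha_i}{2R_i}.
\]
The next lemma combines the cut-set bound with the sample-path argument of \cite{Kadota,CS}.

\begin{lemma}\label{lem:all}
$J^*\ge J_0$.
\end{lemma}
\begin{proof}
Let $N_i$ be the number of its own updates that user $i$ recovers in $T$ slots. By counting, $\sum_{i\in S}N_i$ is at most the number of slots received by some member of $S$. Hence the vector with entries $R_i^T=\E[N_i]/T$ lies in $\mathcal P$.

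The slots split into at most $N_i+1$ runs, in each of which $h_i$ starts at $1$ or more and grows by one per slot. So $\sum_{t\le T}h_i(t)\ge T^2/(2(N_i+1))$. By Jensen's inequality,
\[
\frac1T\sum_{t\le T}\E[h_i(t)]\ge\frac{1}{2(R_i^T+1/T)}.
\]
Now pass to a subsequence along which $R^T$ converges.
\end{proof}

\begin{remark}\label{rem:unc}
Let $p_i=p$ and $\alpha_i=1/n$. An uncoded policy has $\sum_iR_i^T\le p$, so the same proof gives $J\ge n/(2p)$. Sending the newest update of a uniformly random user gives $J=n/p$.
\end{remark}

\subsection{A Bound for Linear Codes}

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that, for every $p$-dispersed channel, equal weights, and all $F,k\ge1$,
\begin{align}
J_F&\ge\frac{c\sqrt n}{F\,p\sqrt{\ln(n/p)}},\label{eq:main}\\
J^{\rm loc}_k&\ge\frac{c\,n}{k^2\,p\ln(n/p)}.\label{eq:local}
\end{align}
\end{theorem}

\begin{remark}
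The bounds do not depend on the field or the packet length. Users may store all the coded packets they receive, and the encoder may mix any number of old and new updates.
\end{remark}

The proof compares the users with a fictitious receiver whose receptions the encoder does not know. This receiver gets few packets, so it can decode few updates. We replace each user's receptions by the fictitious ones, slot by slot and backward in time. A user can lose from the replacement on average only if the later packets were adapted to its receptions. Only the later packets of the fictitious receiver matter, and their effect is captured by a small number of field elements.

The following lemma limits what can be gained by choosing a few field elements with hindsight. An \emph{algebraic test of cost $\Delta$} on $\KK^\nu$ is a finite decision tree. Each internal node asks whether a given polynomial vanishes at the input. The degrees along any path from the root sum to at most $\Delta$, and each leaf is labeled by a vector in $\{0,1\}^n$.

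\begin{lemma}\label{lem:hindsight}
Let the channel be $p$-dispersed, let $\gamma=\min\{1,2p\}$, and let $\KK$ be any field. For each $t\le T$, suppose an algebraic test of cost $\Delta$ on $\KK^\nu$ is determined by $Z(1),\dots,Z(t-1)$. Let $y\in\KK^\nu$ be any function of $Z(1),\dots,Z(T)$, and let $(c_i(t))_i$ be the output of the $t$th test on $y$. Then
\[
\E\sum_{t=1}^T\sum_{i=1}^nc_i(t)\,(Z_i(t)-\gamma)\le\nu\ln(1+T\Delta).
\]
\end{lemma}
The proof is in Appendix~\ref{app:hindsight}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We treat the general case \eqref{eq:main} and the local case \eqref{eq:local} together. Fix a linear policy with $F$ pieces, where $F=1$ in the local case. Put $\Lambda=\ln(n/p)$ and
\[
M_0=\begin{cases}\sqrt{n/(1200F^2\Lambda)}&\text{in the general case,}\\ n/(1200k^2\Lambda)&\text{in the local case.}\end{cases}
\]
It suffices to prove $J\ge M_0/(4p)$. If $M_0<2$, this follows from Lemma~\ref{lem:all}, because $R_i\le p$. So assume $M_0\ge2$, which forces $F\le n$ and, in the local case, $k\le n$. Set $T=\lfloor M_0/p\rfloor$ and $M=pT$. Then $M_0/2\le M\le M_0$ and $T\le n/p$.

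Take any window of $T$ consecutive slots and number them $1,\dots,T$. Condition on the seed and on the feedback before the window. Call user $i$ \emph{fresh} if $h_i(T+1)\le T$. We show that the expected number of fresh users is at most $n/2$. This gives $J\ge T/2\ge M_0/(4p)$.

\emph{Step 1: one update per user.} Apply to all coefficient vectors the following linear map into $\FF^{nF}$. Pieces of updates generated before the window go to zero. The $j$th piece of $W_i(s)$, for every $s$ in the window, goes to the unit vector $e_{i,j}$. Write $e_i=e_{i,1}$, and let $G_t$ be the list of the images of the $F$ coefficient vectors of $X(t)$. Packets sent before the window map to zero, and $G_t$ is determined by $Z(1),\dots,Z(t-1)$.

For $S\subseteq[T]$, define $D_i(S)\in\{0,1\}$ as follows. In the general case, $D_i(S)=1$ if $e_i$ is in the span of $(G_t)_{t\in S}$. In the local case, $D_i(S)=1$ if this holds for some subset of $S$ of size at most $k$. Then $D_i$ is increasing in $S$. Since the $e_i$ are linearly independent,
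\begin{equation}\label{eq:dim}
\sum_iD_i(S)\le F|S|.
\end{equation}

Let $m=\lceil4M\rceil\le5M$. Let $S_i$ consist of the first $m$ slots of the window that user $i$ receives, or all of them if there are fewer. A fresh user either has $D_i(S_i)=1$ or receives more than $m$ slots. The latter has probability at most $1/4$ by Markov's inequality. It therefore suffices to prove
\begin{equation}\label{eq:goal}
\E\sum_iD_i(S_i)\le n/4.
\end{equation}

\emph{Step 2: the fictitious receiver.} Let $\Gamma\subseteq[T]$ contain each slot independently with probability $\gamma=\min\{1,2p\}$, independently of the channel. Define
\begin{align*}
V(t)&=\sum_iD_i\big((S_i\cap[1,t])\cup(\Gamma\cap[t+1,T])\big),\\
A_i(t)&=(S_i\cap[1,t-1])\cup(\Gamma\cap[t+1,T]),\\
c_i(t)&=D_i(A_i(t)\cup\{t\})-D_i(A_i(t))\in\{0,1\}.
\end{align*}
All of these refer to the packets that were actually sent. We have $V(T)=\sum_iD_i(S_i)$, and $\E[V(0)]\le2FM$ by \eqref{eq:dim}. Moreover,
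\[
V(t)-V(t-1)=\sum_ic_i(t)\big(1_{\{t\in S_i\}}-1_{\{t\in\Gamma\}}\big).
\]
The variable $c_i(t)$ is a function of the channel and of $\Gamma\cap[t+1,T]$, so it is independent of $1_{\{t\in\Gamma\}}$. Since $1_{\{t\in S_i\}}\le Z_i(t)$,
\begin{equation}\label{eq:hybrid}
\E[V(T)]\le2FM+\E\sum_{t,i}c_i(t)\,(Z_i(t)-\gamma).
\end{equation}
The last term need not be small a priori, because $c_i(t)$ can depend on $Z(t)$ through later packets.

\emph{Step 3: compressing the later packets.} Condition on $\Gamma$, and set
\[
d=\begin{cases}F(m+|\Gamma|+2)&\text{in the general case,}\\ k+1&\text{in the local case.}\end{cases}
\]
Let $\mathcal G$ be the finite set $\FF^{nF}$, and let $\KK$ be the algebraic closure of $\FF$. Extending the field does not affect linear independence. Choose a linear map $\varphi:\KK^{nF}\to\KK^d$ with the following property. For every $j\le d$ and any $j$ independent vectors in $\mathcal G$, the first $j$ coordinates of their images form a nonsingular matrix. Each of these finitely many determinants is a nonzero polynomial in the entries of $\varphi$. Since $\KK$ is infinite, such a map exists. It does not depend on the channel realization.

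Given a list of at most $d$ vectors of $\mathcal G$, we can decide from their images whether the last is in the span of the others. Scan the list. Keep a vector if the leading minor formed by its image and the images of the previously kept vectors is nonzero. By the choice of $\varphi$, a vector is kept exactly when it is outside the span of its predecessors. This \emph{span test} evaluates at most $d$ determinants, each of degree at most $d$.

Let $y\in\KK^\nu$, with $\nu=F|\Gamma|d$, list the images of the vectors in $G_s$ for $s\in\Gamma$. The sets $A_i(t)$, and the images of $e_i$ and of $G_1,\dots,G_t$, are determined by $Z(1),\dots,Z(t-1)$. We treat them as constants. All other images needed to compute $c_i(t)$ are coordinates of $y$.

In the general case, each of the two values of $D_i$ in $c_i(t)$ needs one span test, on at most $F(m+|\Gamma|+1)+1\le d$ vectors. In the local case, each needs at most $(T+1)^k$ span tests, on at most $k+1$ vectors. So $(c_i(t))_i$ is the output on $y$ of an algebraic test determined by $Z(1),\dots,Z(t-1)$. Its cost is
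\[
\Delta=2nd^2\quad\text{or}\quad\Delta=2n(T+1)^kd^2,
\]
respectively. Any label $-1$ lies at a leaf that the true $y$ does not reach, and we replace it by $0$.

\emph{Step 4: estimates.} Apply Lemma~\ref{lem:hindsight} given $\Gamma$, and then average. We use $\E|\Gamma|\le2M$, $\E|\Gamma|^2\le6M^2$ and $n/p\ge2$.

In the general case, $d\le8FT$, so
\[
1+T\Delta\le129\,nF^2T^3\le(n/p)^{14}.
\]
Also $\E[\nu]\le20F^2M^2$. By \eqref{eq:hybrid},
\[
\E[V(T)]\le2FM+280F^2M^2\Lambda\le300F^2M_0^2\Lambda=n/4.
\]
In the local case,
\[
1+T\Delta\le9nTk^2(2T)^k\le(n/p)^{10k}
\]
and $\E[\nu]\le4kM$. Hence
\[
\E[V(T)]\le2M+40k^2M\Lambda\le300k^2M_0\Lambda=n/4.
\]
This proves \eqref{eq:goal}, and the theorem follows with $c=1/4800$.
\end{proof}

\section{Coded Policies with Split Packets}\label{sec:split}

\begin{theorem}\label{thm:split}
For every $\delta>0$ there is a constant $C_\delta$ with the following property. For every $n\ge2$, every channel and all weights, some linear policy over $\FF_2$ with $F\le n^{C_\delta}$ pieces achieves
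\[
J\le C_\delta\,n^\delta\,\ln\Big(\frac{2p_{\max}}{p_{\min}}\Big)\,J_0 .
\]
\end{theorem}

\begin{remark}
By Lemma~\ref{lem:all}, the same bound holds with $J^*$ in place of $J_0$. The policy uses only one update per user at a time, so it never waits for a queue to build up.
\end{remark}

\subsection{The Algorithm}

The encoder cannot choose who receives a packet. It can, however, quickly give distinct packets to the users when it does not matter who gets which.

Consider a set of $m\le n$ users and packets $P_1,\dots,P_m$. A \emph{sweep} repeats $P_1$ until one of the users receives it, and assigns $P_1$ to one such user. It then repeats $P_2$ until an unassigned user receives it, and so on. At the end, each user holds its assigned packet, and the assignment is a bijection. If $f(S)\ge\rho|S|$ for every subset $S$ of these users, the expected duration of a sweep is at most
\begin{equation}\label{eq:sweep}
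\sum_{j=1}^m\frac1{\rho j}\le\frac{1+\ln n}{\rho}.
\end{equation}

Fix an integer $\ell\ge2$, and put
\begin{gather*}
b=\lceil(\log_2n)/\ell\rceil,\qquad q=3\ell\,2^\ell,\\
g=q\ell b,\qquad Q=(6\ell)^b.
\end{gather*}
We use a standard design \cite{NW}, whose proof is recalled in Appendix~\ref{app:design}.

\begin{lemma}\label{lem:design}
For every $a\le\ell b$ there are sets $u_1,\dots,u_n\subseteq[g]$ of size $a$ such that $|u_j\cap u_{j'}|\le b$ whenever $j\ne j'$.
\end{lemma}

\begin{lemma}\label{lem:deliver}
Using XOR operations and $F=Q\,2^{g(\ell-1)}$ pieces, one update can be delivered to each of $m\le n$ users in $\ell Q$ sweeps, whatever assignments the sweeps produce.
\end{lemma}
\begin{proof}
Cut each update into $Q$ equal \emph{chunks}, so that a packet holds $Q$ chunks. It suffices to deliver one chunk to each user in $\ell$ sweeps.

We pass through levels $r=\ell,\ell-1,\dots,1$ and maintain the following state.
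\begin{itemize}
\item The encoder holds a \emph{library} of at most $2^{rb}w$ equal-sized symbols, where $w$ symbols together have the size of one chunk.
\item Each user has a list of $w$ library symbols. Given these symbols and the packets it has received, it can compute its chunk.
\end{itemize}
At level $\ell$ we take $w=1$ and let the library consist of the $m\le2^{\ell b}$ chunks. At level $1$ the library has the size of at most $2^b\le Q$ chunks. It fits in one packet, and a sweep with $m$ copies of that packet completes the delivery.

It remains to go from level $r\ge2$ to level $r-1$ with one sweep. Take the sets of Lemma~\ref{lem:design} with $a=(r-1)b$. Cut every library symbol into $2^g$ parts, indexed by $v\in\{0,1\}^g$.

\emph{The sweep.} Packet $P_j$ contains, from every library symbol, all parts whose index $v$ has at most $b$ ones in the positions $u_j$. The fraction of such indices is
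\[
2^{-a}\sum_{s\le b}\binom as\le2^{-a}\sum_{s\le b}\binom{\ell b}s\le2^{-a}(e\ell)^b.
\]
So $P_j$ has the size of at most $2^{rb-a}(e\ell)^b=(2e\ell)^b\le Q$ chunks, and it fits in a packet. Run the sweep. Write $u(i)=u_j$ if user $i$ is assigned $P_j$.

\emph{The new library.} For $x\in\{0,1\}^g$, $z\in\{0,1\}^a$ and a set $u$ of size $a$, let $x[u\gets z]$ be $x$ with the positions in $u$ overwritten, in increasing order, by $z$. Let $B_{i,\mu}(v)$ denote part $v$ of the $\mu$th symbol on the list of user $i$. For all $\mu\in[w]$, $x$ and $z$, form
\[
Y_{\mu,x,z}=\bigoplus_{i:\ x\text{ is zero on }u(i)}B_{i,\mu}\big(x[u(i)\gets z]\big).
\]
These symbols are the new library. With $w'=2^gw$, there are $2^aw'=2^{(r-1)b}w'$ of them, and $w'$ of them have the size of one chunk. The new list of user $i$ consists of those $Y_{\mu,x,z}$ for which $x$ is zero on $u(i)$. It has $w\,2^{g-a}2^a=w'$ entries.

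\emph{Decoding.} Suppose user $i$ is given its new list and wants $B_{i,\mu}(v)$. Let $z$ be the restriction of $v$ to $u(i)$, and let $x$ be $v$ with those positions set to zero. Then $Y_{\mu,x,z}$ is on its list and contains the term $B_{i,\mu}(v)$.

The term of any other user $i'$ has index $x[u(i')\gets z]$. This index is zero on $u(i)\setminus u(i')$, so it has at most $|u(i)\cap u(i')|\le b$ ones on $u(i)$. That term is therefore in the packet assigned to user $i$, who cancels it. Thus user $i$ obtains its whole old list, and the state is maintained.

Symbols are cut $\ell-1$ times, which gives the stated $F$.
\end{proof}

\subsection{Age Analysis}

We use the following observation. Divide time into frames of $L$ slots. Suppose that in each frame, independently of the other frames, user $i$ recovers with probability at least $1/2$ an update generated in that frame. If the last successful completed frame lies $j$ frames back, the age is at most $(j+1)L$. Since $j$ is dominated by a geometric variable of mean $2$,
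\begin{equation}\label{eq:frame}
\E[h_i(t)]\le3L\qquad\text{for all }t.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:split}]
Let $R^*$ attain $J_0$. The vector $(p_i/n)_i$ lies in $\mathcal P$, because $f(S)\ge\max_{i\in S}p_i$. Hence so does the vector with entries $R_i=(R_i^*+p_i/n)/2$, and
\[
p_{\min}/(2n)\le R_i\le p_{\max}.
\]
Group the users into classes of the form $\{i:\rho<R_i\le2\rho\}$, where $\rho$ is a power of two. The number $K$ of nonempty classes is at most $2+\log_2(2np_{\max}/p_{\min})$. Within a class, $f(S)\ge\sum_{i\in S}R_i\ge\rho|S|$.

Give each class every $K$th slot. A class uses frames that contain $\lceil2\ell Q(1+\ln n)/\rho\rceil$ of its own slots. In each frame it runs the procedure of Lemma~\ref{lem:deliver} on the updates generated at the start of the frame, and abandons it if the frame ends. By \eqref{eq:sweep} and Markov's inequality, the procedure finishes with probability at least $1/2$. Since $\rho\ge R_i^*/4$, \eqref{eq:frame} gives
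\[
\E[h_i(t)]\le\frac{9K\ell Q(1+\ln n)}{\rho}\le\frac{36K\ell Q(1+\ln n)}{R_i^*}.
\]
Thus $J\le72K\ell Q(1+\ln n)J_0$.

We have $Q\le6\ell\,n^{\log_2(6\ell)/\ell}$. Choose $\ell$ so that this exponent is at most $\delta/2$, and absorb the factors of $\ln n$ into $n^{\delta/2}$. Finally, $2^b\le n^2$ gives $F\le n^{2\log_2(6\ell)+2q\ell^2}$, and this exponent depends only on $\delta$.
\end{proof}

\section{Coded Policies with Whole Packets}\label{sec:whole}

We now show that a logarithmic gain needs no splitting, and that \eqref{eq:local} is nearly tight for small $k$. As in \cite{Wang,GGT}, users keep the coded packets that they overhear.

\begin{theorem}\label{thm:merge}
There is an absolute constant $C$ such that, for $n\ge4$, independent erasures with $p_i=p$, any weights, and $k\ge\log_2\log_2n$,
\[
J_1\le J_k^{\rm loc}\le C\Big(n+\frac{n}{p\ln n}\Big).
\]
\end{theorem}

The policy repeatedly merges pairs of groups that have overheard each other's packets. The proof is in Appendix~\ref{app:merge}.

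\section{Comparison and Discussion}\label{sec:disc}

\begin{corollary}\label{cor:sep}
Consider equal weights and independent erasures with $p_i=1/n$. As $n\to\infty$, the following hold.
\begin{enumerate}
\item $J^*=n^{1+o(1)}$, whereas $J_F\ge n^{3/2-o(1)}/F$ for all $F$.
\item Fix $0<\delta<1/2$. If $J_F\le n^\delta J^*$, then $F\ge n^{1/2-\delta-o(1)}$. Conversely, $J_F\le n^\delta J^*$ holds for some $F=n^{O_\delta(1)}$ and all large $n$.
\end{enumerate}
\end{corollary}
\begin{proof}
The function $j\mapsto1-(1-p)^j$ is concave, so $R_i=f([n])/n$ is feasible. Hence $J_0=n/(2f([n]))=\Theta(n)$. Lemma~\ref{lem:all} and Theorem~\ref{thm:split} give $J^*=n^{1+o(1)}$. The lower bounds on $J_F$ and $F$ follow from \eqref{eq:main}. The last claim is Theorem~\ref{thm:split} with $\delta/2$ in place of $\delta$.
\end{proof}

Table~\ref{tab} collects the bounds for this channel. Whole-packet linear codes attain the rate \eqref{eq:cap}, which is $\Theta(1/(n\ln n))$ here. A lower bound that uses only throughput, as in \cite{CS}, therefore cannot exceed order $n\ln n$, even when restricted to these codes. Their actual age is at least $n^{3/2-o(1)}$.

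\begin{table}[h]
\centering
\caption{Order of the optimal age for equal weights and independent erasures with $p=1/n$}\label{tab}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|}
\hline
Policies & Lower bound & Upper bound\\\hline
Uncoded & $n^2$ & $n^2$\\
$F=1$, $k=\lceil\log_2\log_2n\rceil$ & $\frac{n^2}{\ln n\,(\ln\ln n)^2}$ & $n^2/\ln n$\\
$F=1$ & $n^{3/2}/\sqrt{\ln n}$ & $n^2/\ln n$\\
$F\le n^{C_\delta}$ & $n$ & $n^{1+\delta}$\\\hline
\end{tabular}
\end{table}

The results confirm the expectation of \cite{CS} that the benefit of coding grows with the number of users. They also show that, on this channel, no choice of linear coding actions on whole packets comes close to the full benefit.

Several questions remain open. We have not determined the exact gain of unrestricted whole-packet linear coding, which at $p=1/n$ lies between orders $\ln n$ and $\sqrt{n\ln n}$. Theorem~\ref{thm:lower} does not cover nonlinear codes or channels that are not dispersed. Finally, the exponent $C_\delta$ given by our construction is very large, so Theorem~\ref{thm:split} is a scaling result and not a practical design.

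\appendices

\section{Proof of Lemma~\ref{lem:hindsight}}\label{app:hindsight}

For $U\subseteq\KK^\nu$ and an integer $D\ge0$, let $H(U,D)$ be the dimension of the space of functions on $U$ given by polynomials of degree at most $D$. It is nondecreasing in $D$, it is at least $1$ when $U$ is nonempty, and it is at most $(D+1)^\nu$.

Let $P$ have degree $\kappa\le D$. Split $U$ into $U_0=U\cap\{P=0\}$ and $U_1=U\setminus U_0$. Restriction to $U_0$ maps the above space onto a space of dimension $H(U_0,D)$. Its kernel contains all products $PP'$ with $\deg P'\le D-\kappa$. Since $P$ vanishes nowhere on $U_1$, these products form a space of dimension $H(U_1,D-\kappa)$. Hence
\[
H(U,D)\ge H(U_0,D)+H(U_1,D-\kappa).
\]
Suppose a test of cost $\Delta\le D$ splits $U$ into sets $U_\lambda$, one for each leaf. Induction on the tree gives
\begin{equation}\label{eq:hilbert}
H(U,D)\ge\sum_\lambda H(U_\lambda,D-\Delta).
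\end{equation}

Next, for every fixed $S\subseteq[n]$,
\begin{equation}\label{eq:mgf}
\E\exp\Big(\sum_{i\in S}(Z_i-\gamma)\Big)\le1.
\end{equation}
This is immediate if $\gamma=1$. Otherwise, expand the product and use dispersion:
\[
\E\prod_{i\in S}\big(1+(e-1)Z_i\big)\le\big(1+(e-1)p\big)^{|S|}\le e^{2p|S|}.
\]

The first $t$ tests partition $\KK^\nu$ into cells, according to the leaves reached. This partition, and the outputs $c^U(1),\dots,c^U(t)$ on each cell $U$, are determined by $Z(1),\dots,Z(t-1)$. Define
\begin{align*}
\sigma_t(U)&=\sum_{s\le t}\sum_ic_i^U(s)\,(Z_i(s)-\gamma),\\
\Phi_t&=\sum_UH\big(U,(T-t)\Delta\big)\,e^{\sigma_t(U)}.
\end{align*}
Condition on $Z(1),\dots,Z(t-1)$. Apply \eqref{eq:mgf} to each cell at time $t$, and then \eqref{eq:hilbert} to each cell at time $t-1$. This shows that the conditional expectation of $\Phi_t$ is at most $\Phi_{t-1}$. Therefore
\[
\E[\Phi_T]\le\Phi_0\le(1+T\Delta)^\nu.
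\]
The final cell $U_y$ that contains $y$ is nonempty, so $\Phi_T\ge e^{\sigma_T(U_y)}$ on every sample path. Jensen's inequality gives $\E[\sigma_T(U_y)]\le\nu\ln(1+T\Delta)$, as claimed.\hfill$\square$

\section{Proof of Lemma~\ref{lem:design}}\label{app:design}

A uniformly random word in $[q]^{\ell b}$ agrees with a given word in more than $b$ positions with probability at most
\[
\binom{\ell b}{b}q^{-b}\le(e\ell/q)^b<2^{-\ell b}\le1/n.
\]
We can therefore choose, greedily, $n$ words that pairwise agree in at most $b$ positions. To a word $\omega$ associate the set $\{(s,\omega_s):s\in[a]\}\subseteq[\ell b]\times[q]$. The ground set has $g$ elements, and these sets have the required properties.\hfill$\square$

\section{Proof of Theorem~\ref{thm:merge}}\label{app:merge}

The first inequality holds by definition. For bounded $n$, the randomized uncoded policy of Remark~\ref{rem:unc} gives every user age $n/p$, which suffices. So let $n$ be large, and let $s^*$ be the largest power of two not exceeding $(\log_2n)/2$.

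At the start of each frame, label the users uniformly at random and take the current update of each. The packet of a group of users is the XOR of their updates. Initially every user is a group.

\emph{Merging.} For $s=1,2,4,\dots,s^*/2$, there are at most $n/s$ disjoint groups, each of size $s$. Put $\theta_s=n^{-1/(4s)}\le1/2$. Send the packet of each group $\lceil2\theta_s/p\rceil$ times. Any given user receives it with probability at least $1-e^{-2\theta_s}\ge\theta_s$.

Two groups are \emph{compatible} if each member of either group has received the other group's packet in this stage. This has probability at least $\theta_s^{2s}=n^{-1/2}$. Different pairs of groups involve disjoint sets of receptions, so these events are independent. Merge the pairs in a maximal matching of compatible groups, and drop the unmatched groups for the rest of the frame.

No two unmatched groups are compatible. With $r=\lceil4\sqrt n\ln n\rceil+1$, the probability that some $r$ groups contain no compatible pair is at most
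\[
n^r\exp\big(-n^{-1/2}r(r-1)/2\big)\le n^{-r}.
\]
So with probability $1-o(1)$, at most $rs^*=o(n)$ users are dropped over all stages.

\emph{Delivery.} Send the packet of each final group $\lceil1/p\rceil$ times. Each member receives it with probability at least $1-1/e$. It then obtains its update by adding the packets of the $\log_2s^*$ groups with which its own group was merged. This uses $1+\log_2s^*\le\log_2\log_2n$ packets. Because the labels are random, every user succeeds with the same probability, which is at least $1/2$ for large $n$.

\emph{Frame length.} The number of slots used is at most
\[
\sum_s\frac ns\Big(1+\frac{2\theta_s}p\Big)+\frac n{s^*}\Big(1+\frac1p\Big).
\]
Put $\xi_s=(\log_2n)/(4s)$. Then $\theta_s/s=4\xi_s2^{-\xi_s}/\log_2n$. The $\xi_s$ are at least $1$ and form a geometric progression with ratio $2$, so $\sum_s\xi_s2^{-\xi_s}=O(1)$. Frames of fixed length $O(n+n/(p\ln n))$ therefore suffice, and \eqref{eq:frame} completes the proof.\hfill$\square$

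\end{document}
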